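# How Many Loss Minimizations Does Recursive Debiasing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic debiasing of an $M$-period dynamic treatment effect learns the Riesz representers by $M$ successive loss minimizations. We ask whether other losses, helped by arbitrary auxiliary parameters, can do the same in fewer rounds. We show that no round can be saved without fitting a number of parameters quadratic in the number of states. With $N$ states per period and losses built from single transitions, every regular procedure that recovers the last representer in $D<M$ rounds fits at least $(M-D)N(N-1)/2$ parameters, whereas $M$ rounds need only $O(MN)$. A new procedure, which learns about half of each transition matrix that it skips, attains this bound asymptotically, including the constant, when $1\ll M-D\ll D^2$ and $N$ is large. We obtain the same trade-off for the nested regressions, for the effect itself, and for losses that use several consecutive transitions. The main tool is a degree bound for polynomial functionals that are recovered in $D$ rounds of loss minimization.

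## 1 Introduction

In the static regime, the debiasing term for a linear functional of a regression is the minimizer of one expected loss [3]. Chernozhukov, Newey, Singh and Syrgkanis [4] carry this idea to the dynamic regime. Their Riesz representers solve

$$a_t=\arg\min_a\ \mathbb E\big[a(S_t,T_t)^2-2a_{t-1}(S_{t-1},T_{t-1})\,a(S_t,\tau_t)\big],\qquad t=1,\dots,M,$$

with $a_0=1$, and their nested regressions solve a similar backward recursion. Each step fits a function of a single period, and no transition law is modeled.

However, each step has to wait for the previous one, so the method has no overall loss on which it could be trained or validated. We ask whether this is a feature of the Riesz loss or of the representers themselves. Auxiliary parameters make the question delicate. For instance, expected shortfall is naturally computed after a quantile, yet the two jointly minimize one loss [9].

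For a single round, the least number of parameters that a loss must fit is known as elicitation complexity [15, 10]. Frongillo and Kash [10] determine it for Bayes risks, and Jia [13] shows that it equals $n$ for the $n$-th central moment, among identifiable reports. Two rounds correspond to conditional elicitability [6]. Fissler and Hoga [8] exhibit pairs of risk measures that can be obtained in two rounds but are not the minimizer of any single loss. These impossibility results all concern one round. Hierarchies of rounds are classical for pointer chasing in communication complexity [17], but those arguments do not apply here, since one minimization can couple the parameters of all periods.

We prove lower bounds for every number of rounds. The key idea is that when a polynomial functional is recovered in $D$ rounds, its gradient has degree at most $D-1$ along the generic level sets of the fitted parameters. The gradient of the last representer contains a product of $M-1$ transition matrices, and lowering the degree of that product by one costs at least half a matrix. We then show that half a matrix is asymptotically enough, by learning bases in which the transition matrices are triangular.

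## 2 Rounds of Loss Minimization in the Dynamic Treatment Regime

Consider trajectories $Z=(S_1,T_1,\dots,S_M,T_M,Y)$ with $S_t\in\{1,\dots,N\}$, $T_t,Y\in\{0,1\}$ and $M,N\ge2$. The target treatment sequence is $(1,\dots,1)$. Set $S_{M+1}:=Y$, call $O_t:=(S_t,T_t,S_{t+1})$ the $t$-th *transition*, and let $\pi_t(s):=\Pr(T_t=1\mid S_t=s)$. The model consists of all laws $P$ that satisfy the following condition.

**ASSUMPTION 1 (Markov Trajectories and Positivity).** *Given $S_t$, the pair $(T_t,S_{t+1})$ is independent of all earlier variables. Every trajectory has positive probability, and $\pi_t\ge\lambda$ for a known $\lambda\in(0,1/2)$.*

Define a row vector $K_0$, square matrices $K_1,\dots,K_{M-1}$ and a column vector $K_M$ by

$$K_0(s)=\Pr(S_1=s),\quad K_t(s,s')=\Pr(S_{t+1}=s'\mid S_t=s,T_t=1),\quad K_M(s)=\mathbb E[Y\mid S_M=s,T_M=1].$$

The nested regressions at the target treatment, the representers and the effect in [4] are then

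$$f_t=K_t\cdots K_M,\qquad a_t(s,\tau)=\frac{\tau\,(K_0\cdots K_{t-1})(s)}{\Pr(S_t=s,T_t=1)},\qquad\theta=K_0\cdots K_M.\tag{1}$$

A *$D$-round procedure* consists of sets $A_j\subseteq\mathbb R^{k_j}$, $k_j\ge0$, and real-valued losses $\ell_j$, such that for every $P$ in the model the minimizers

$$r_j(P):=\arg\min_{r_j\in A_j}\mathbb E_P\big[\ell_j(Z;r_1(P),\dots,r_{j-1}(P),r_j)\big],\qquad j=1,\dots,D,$$

exist and are unique. It has $k=\sum_jk_j$ *parameters*. It *recovers* a target if the target is some function of $r(P):=(r_1(P),\dots,r_D(P))$. It has *span* $w$ if each loss is a sum of terms that each depend on the data through at most $w$ consecutive transitions. A term may involve the parameters of all periods. Both recursions in [4] have $M$ rounds, span one and $O(MN)$ parameters.

Counting parameters requires some regularity, since otherwise one real number could encode $P$.

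**ASSUMPTION 2 (Regularity).** *Let $P_p$ be any family in the model whose probabilities are polynomials in $p$, with $p$ ranging over a nonempty open subset of a Euclidean space. Then $p\mapsto r(P_p)$ is $C^3$ on some nonempty open subset.*

The losses need not be convex or continuous. By cell decomposition [18, 19], the assumption holds whenever $r$ is semialgebraic. It also holds whenever the sets and losses are defined by finitely many arithmetic operations, comparisons, exponentials and logarithms.

## 3 The Price of a Round

Fix $D\ge1$ and $1\le w\le M$. For each target, define its length $m$ and the deficit $\delta$ as follows.

| Target | $m$ | $\delta$ |
|---|---|---|
| $a_M$ | $1+\lceil (M-1)/w\rceil$ | $(m-D)_+$ |
| $f_1$ | $\lceil M/w\rceil$ | $(m-D)_+$ |
| $\theta$ | $1+\lceil M/w\rceil$ | $(m-2D)_+$ |

**Theorem 1 (Main Theorem).** *Under Assumptions 1 and 2, let $\kappa$ be the least number of parameters of a $D$-round procedure of span $w$ that recovers the target.*

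*(i) If $\delta=0$, then $\kappa\le6MN$.*

*(ii) If $\delta\ge1$, then $\kappa\ge\delta N(N-1)/2$. If in addition $\delta=1$ or $D=1$, then $\kappa\ge\delta(N-1)^2$.*

*(iii) If $\delta\ge1$ and $D\ge2$, then*

$$\kappa\le(1+\varepsilon)\frac{\delta N^2}{2}+6MN,\qquad\varepsilon:=\min\Big\{1,\ 34\Big(\delta^{-1/3}+\frac{\delta}{(D-1)^2}\Big)\Big\}.$$

A method that fits a bounded number of functions of a single period has $O(N)$ parameters. The theorem therefore gives the exact number of rounds that such methods need in order to work for all $N$. With span one, this is $M$ for $a_M$, $M$ for $f_1$ and $\lceil(M+1)/2\rceil$ for $\theta$. In particular, both recursions of [4] have optimal length. With whole Markov trajectories, one round suffices for $f_1$ and $\theta$, but $a_M$ still needs two.

For fixed $M$, the first unit of deficit costs $N^2+O(N)$ parameters when $D\ge2$. If $\delta\to\infty$, $D^2/\delta\to\infty$ and $\delta N/M\to\infty$, then

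$$\kappa=\big(\tfrac12+o(1)\big)\,\delta N^2 .$$

In the other ranges with $D\ge2$, we determine the coefficient of $N^2$ only up to a factor of two.

**Remark 1 (Scope).** The theorem concerns exact recovery by population minimizers of expected losses. It makes no claim about sample size or about approximate recovery, for instance by a sum of losses with diverging weights. GMM and minimax criteria are not expected losses and are not covered.

We prove part (ii) in Sections 4 and 5, and parts (i) and (iii) in Section 6.

## 4 Degree Bounds via Convexity of the Bayes Risk

This section does not use the dynamic structure. We write $d^i\gamma$ for the full $i$-th derivative of $\gamma$, taken in all directions of the ambient space.

**Theorem 2 (Degree Bound).** *Let $U$ be a nonempty open subset of a Euclidean space. For $j=1,\dots,D$, let $\mathcal L_j(r_1,\dots,r_j;p)$ be real-valued and affine in $p$, and let $r_j(p)$ be the unique minimizer of $\mathcal L_j(r_1(p),\dots,r_{j-1}(p),\cdot\,;p)$ over $A_j$. Suppose that $r:U\to\mathbb R^k$ is $C^3$, and that a polynomial map $\gamma$ is a function of $r$ on $U$. Then there are $p\in U$ and a linear subspace $W$ of codimension at most $k$ such that*

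$$\deg\big(d^i\gamma|_{p+W}\big)\le i(D-1)\qquad\text{for all }i\ge0 .$$

We begin with a constraint on a single round. The symmetry (3) below is a nonsmooth form of the identity for the splitting tensor of a nullity foliation [5]. It is also related to the integrability conditions in Osband's principle [9].

**Lemma 3.** *Let $F$ be open and convex, and let $\mathcal L(r;p)$ be affine in $p$. Suppose that its unique minimizer $\rho(p)$ is $C^3$ and has constant rank on $F$. Let $W(p):=\ker d\rho(p)$, let $v$ be a twice continuously differentiable vector field with $v(p)\in W(p)$, and put $C:=dv$. If $x$ is a continuously differentiable vector field with $C^2x\in W$ everywhere, then $Cx\in W$ everywhere.*

*Proof.* The function $G(p):=\max_r\{-\mathcal L(r;p)\}$ is finite and convex. Let $u(p)$ be the gradient of the affine function $-\mathcal L(\rho(p);\cdot)$. It is a subgradient of $G$ at $p$, so $u=\nabla G$ almost everywhere.

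Moreover, $u(p)=u(p')$ if and only if $\rho(p)=\rho(p')$. Indeed, if the gradients agree, then the two affine functions differ by a constant. Optimality at $p$ and at $p'$ forces this constant to be zero, and uniqueness gives $\rho(p)=\rho(p')$.

The distributional Hessian of a convex function has the form $H\mu$, where $\mu$ is a Radon measure and $H$ is bounded, symmetric and positive semidefinite [7, Section 6.3]. We claim that for every $C^1$ vector field $y$,

$$Hy=0\quad\mu\text{-a.e.}\qquad\Longleftrightarrow\qquad y(p)\in W(p)\ \text{ for all }p.\tag{2}$$

Let $\Phi_z$ be the local flow of $y$. If $y\in W$, then the flow preserves $\rho$ and hence $u$. For a test function $\psi$ and small $z$, a change of variables gives

$$\int u\,\psi=\int u\,(\psi\circ\Phi_z)\det d\Phi_z .$$

Differentiating at zero gives $\int u\operatorname{div}(\psi y)=0$, that is, $\int\psi Hy\,d\mu=0$.

Conversely, suppose that $Hy=0$, and let $u_\epsilon=u*\chi_\epsilon$ be a standard mollification. Then

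$$du_\epsilon(p)\,y(p)=\int\chi_\epsilon(p-q)H(q)\big(y(p)-y(q)\big)\,d\mu(q),$$

which is $O(\epsilon)$ in $L^1_{\rm loc}$. Integrating along the flow and letting $\epsilon\to0$ gives $u\circ\Phi_z=u$ almost everywhere. Thus $\rho\circ\Phi_z=\rho$ almost everywhere, and everywhere by continuity. This proves (2).

By (2), $\sum_lv_l\,\partial_l\partial_iG=0$ in the sense of distributions. Applying $\partial_j$ gives

$$\sum_l(\partial_jv_l)\,\partial_l\partial_iG=-\sum_lv_l\,\partial_l\partial_i\partial_jG .$$

The product rule is valid because $v_l$ is $C^1$ and $\partial_l\partial_iG$ is a measure. The right side is symmetric in $i,j$, so

$$HC=C^\top H\qquad\mu\text{-a.e.}\tag{3}$$

Since $C^2x$ is a $C^1$ field with values in $W$, (2) and (3) give $(Cx)^\top H(Cx)=x^\top HC^2x=0$ almost everywhere with respect to $\mu$. Semidefiniteness yields $HCx=0$, and (2) gives $Cx\in W$. $\square$

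*Proof of Theorem 2.* **Level sets.** Shrink $U$ to a ball on which each map $R_j:=(r_1,\dots,r_j)$ has constant rank. Put $W_j(p):=\ker dR_j(p)$, and let $W_0$ be the whole space. Then $W_D$ has codimension at most $k$.

By uniqueness of minimizers, a level set of $R_j$ is the intersection of a level set of $R_{j-1}$ with half-spaces. Hence all level sets are convex. They are also submanifolds, so the level set through $p$ is a relatively open subset of $p+W_j(p)$. In particular, $W_j$ is constant along it.

**One bounded inverse per round.** Fix a vector $e$, let $v(p)$ be its orthogonal projection onto $W_D(p)$, and put $C:=dv$. Along a level set of $R_j$, the field $v$ takes values in the fixed space $W_j$. Hence $CW_j\subseteq W_j$ for every $j$. Let $E_j:=W_{j-1}\cap W_j^\perp$, and let $C_j:E_j\to E_j$ be $C$ followed by orthogonal projection onto $E_j$.

On an open dense set $U_e\subseteq U$, the ranks of all the $C_j^2$ are locally constant. At $p\in U_e$, any vector in $\ker C_j^2$ therefore extends to a local $C^1$ field $x$ with values in $\ker C_j^2$. This field satisfies $C^2x\in W_j$. Apply Lemma 3 to round $j$, on a small ball in the level set of $R_{j-1}$ through $p$. It gives $Cx\in W_j$, that is, $C_jx=0$.

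Thus $\ker C_j^2=\ker C_j$, and $C_j$ is the direct sum of a zero map and an invertible map. It follows that

$$(I+zC_j)^{-1}=O(1)\quad\text{as }|z|\to\infty,\qquad p\in U_e .\tag{4}$$

**Differentiation adds at most $D-1$ to the degree.** Suppose that a polynomial map $\eta$ has degree at most $\nu\ge0$ on $p+W_D(p)$ for every $p\in U$. Then $\eta(p+zv(p))$ has degree at most $\nu$ in $z$, identically in $p$. Differentiating in $p$ shows that

$$\Omega(z)(I+zC),\qquad\text{where }\Omega(z):=d\eta(p+zv(p)),$$

has degree at most $\nu$ in $z$.

Fix $p\in U_e$. We show by downward induction on $j$ that $\Omega(z)|_{W_j}$ has degree at most $\nu-1+D-j$, where degree $-1$ means the zero polynomial. For $j=D$ this holds because we differentiate $\eta$ along $p+W_D(p)$. Assume it for $j$. For $y\in E_j$ we have $(C-C_j)y\in W_j$, so

$$\Omega(z)(I+zC_j)y=\Omega(z)(I+zC)y-z\,\Omega(z)(C-C_j)y$$

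has degree at most $\nu+D-j$. By (4), $\Omega(z)|_{E_j}=O(|z|^{\nu+D-j})$. Since $\Omega$ is a polynomial and $W_{j-1}=W_j\oplus E_j$, the claim holds for $j-1$.

Hence $d\eta(p+zv(p))$ has degree at most $\nu+D-1$ in $z$ for $p\in U_e$. Its coefficients are continuous in $p$, so the same is true for all $p\in U$. Since $e$ was arbitrary, $d\eta$ has degree at most $\nu+D-1$ on $p+W_D(p)$ for every $p\in U$.

Finally, $\gamma$ is constant on each level set of $r$, so it has degree zero on each $p+W_D(p)$. Induction on $i$ completes the proof. $\square$

## 5 Application to Recursive Riesz Representers

### 5.1 Matrix Products of Low Degree

The first bound below is an analogue for products of Gerstenhaber's theorem on spaces of nilpotent matrices [11]. The second is in essence the slice rank bound for iterated matrix multiplication [12]. We prove both by a standard degeneration argument.

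**Lemma 4.** *Let $B_1,\dots,B_L$ be invertible $n\times n$ matrices and let $0\le\nu<L$. Let $W$ be a linear space of tuples $(\Delta_1,\dots,\Delta_L)$ of $n\times n$ matrices, for each of which $(B_1+z\Delta_1)\cdots(B_L+z\Delta_L)$ has degree at most $\nu$ in $z$. Then*

$$\operatorname{codim}W\ge(L-\nu)\frac{n(n+1)}2\qquad\text{and}\qquad\operatorname{codim}W\ge n^2 .$$

*Proof.* Suppose that each coordinate has an integer weight $\omega$, and let $\zeta>0$ act by multiplying that coordinate by $\zeta^\omega$. Let $W_\omega$ consist of the weight-$\omega$ parts of those elements of $W$ that have no part of lower weight. Then $W':=\bigoplus_\omega W_\omega$ has the same dimension as $W$. Moreover, every closed invariant set that contains $W$ also contains $W'$. Indeed, if $y_\omega\in W$ is such an element with weight-$\omega$ part $x_\omega$, then $\zeta\cdot\sum_\omega\zeta^{-\omega}y_\omega\to\sum_\omega x_\omega$ as $\zeta\to0$.

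For the first bound, multiply the $l$-th factor by $B_1\cdots B_{l-1}$ on the left and by $(B_1\cdots B_l)^{-1}$ on the right. This reduces the problem to $B_l=I$. Give entry $(i,j)$ of every $\Delta_l$ the weight $2^i-2^j$. The action is simultaneous conjugation, so the degree condition also holds on $W'$.

Distinct off-diagonal positions have distinct nonzero weights. Therefore $W'$ is the direct sum of a space of diagonal tuples and of spaces $W_{ij}\subseteq\mathbb R^L$, one for each position $i\ne j$.

For $x\in W_{ij}\cap W_{ji}$, place $x_l$ in positions $(i,j)$ and $(j,i)$ of $\Delta_l$, and zeros elsewhere. The sum of the $i$-th and $j$-th basis vectors is an eigenvector of $\prod_l(I+z\Delta_l)$ with eigenvalue $\prod_l(1+zx_l)$. So $x$ has at most $\nu$ nonzero entries. A linear space of such vectors has dimension at most $\nu$, and thus

$$\dim W_{ij}+\dim W_{ji}\le L+\nu .$$

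In the same way, the $i$-th diagonal entries of the diagonal tuples form a space of dimension at most $\nu$. Hence $\dim W\le n\nu+(L+\nu)n(n-1)/2$, which is the first bound.

For the second bound, the coefficient of $z^L$ gives $\Delta_1\cdots\Delta_L=0$ on $W$. Give entry $(i,j)$ of $\Delta_l$ the weight $\omega_{l-1,i}-\omega_{l,j}$, where the $\omega_{l,i}$ are distinct powers of two. The action preserves the vanishing of the product. All weights are distinct, so $W'$ is a coordinate subspace. It must omit an entry along each of the $n^2$ index paths $i,j,i,j,\dots$, and no two of these paths share an entry. $\square$

### 5.2 A Submodel on Which All Expected Losses Are Affine

The Markov model is not convex. To apply Theorem 2, we let the untreated transitions offset the treated ones, and we vary only matrices that are at least $w$ periods apart.

*Proof of Theorem 1(ii).* Consider $(K_0,\dots,K_M)$ near the point

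$$\bar K_0=\mathbf 1^\top/N,\qquad\bar K_t=(1-\alpha)\mathbf 1\mathbf 1^\top/N+\alpha I,\qquad\bar K_M=\mathbf 1/2,$$

where $\alpha>0$ is small. Put $u_1:=K_0$ and $u_t\equiv1/N$ for $t>1$. Define laws $J_t$ for the transitions by

$$J_t(s,1,s')=\frac{K_t(s,s')}{2N},\qquad J_t(s,0,s')=\frac{u_t(s)}N-\frac{K_t(s,s')}{2N}\qquad(t<M),$$

$$J_M(s,1,1)=\frac{K_M(s)}{2N},\qquad J_M(s,1,0)=\frac{1-K_M(s)}{2N},\qquad J_M(s,0,y)=\frac1{4N}.$$

Under $J_t$, the state $S_t$ has law $u_t$, and $S_{t+1}$ is uniform when $t<M$. These tables thus define a law that satisfies Assumption 1 and has the given $K_0,\dots,K_M$. Under it, $(O_i,\dots,O_j)$ has probability $N^{j-i}\prod_{t=i}^jJ_t(O_t)$. Also $\Pr(S_t=s,T_t=1)=1/(2N)$, so all the targets in (1) are polynomials.

Let $K_t$ vary for the following indices, and fix $K_t=\bar K_t$ for the others.

- For $a_M$: the index $0$ and the indices $1,1+w,\dots,1+(m-2)w$.
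- For $f_1$: the indices $M,M-w,\dots,M-(m-1)w$.
- For $\theta$: the indices $0$ and $M$ and the indices $1,1+w,\dots,1+(m-3)w$.

The free entries give affine coordinates $p$. Since $K_0$ enters only $J_1$, any $w$ consecutive tables include at most one that varies. Therefore every loss of span $w$ has an expectation that is affine in $p$. By Assumption 2, Theorem 2 applies. It gives a point $p$ and a space $W$ of codimension at most $k$.

Let $V$ be the space of row vectors with sum zero, of dimension $n=N-1$. Each square $K_t$ maps $V$ into itself, and $\bar K_t$ acts on $V$ as $\alpha I$. Let $B_1,\dots,B_L$ be the restrictions to $V$ of the free square matrices, in order. They are invertible in a small enough neighborhood of the base point.

The restriction of $K_1\cdots K_{M-1}$ to $V$ is a fixed nonzero multiple of $B_1\cdots B_L$. By (1), it is a linear function of the derivative of $a_M$ in $K_0$. It is likewise a linear function of the derivative of $f_1$ in $K_M$, and of the mixed derivative of $\theta$ in $K_0$ and $K_M$. Hence $B_1\cdots B_L$ has degree at most $\nu$ on $p+W$, where

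$$(L,\nu)=(m-1,\,D-1)\ \text{ for }a_M\text{ and }f_1,\qquad(L,\nu)=(m-2,\,2D-2)\ \text{ for }\theta .$$

In each case $L-\nu=\delta$.

The linear map from directions of $p$ to directions $(\Delta_1,\dots,\Delta_L)$ of $(B_1,\dots,B_L)$ is onto. To see this, extend an endomorphism of $V$ by zero on $\mathbf 1^\top$, which gives a matrix with zero row sums. The image of $W$ therefore has codimension at most $k$. Lemma 4 gives $k\ge\delta N(N-1)/2$ and $k\ge(N-1)^2$. The latter is the stated bound for $\delta=1$.

If $D=1$, all derivatives of the target are constant on $p+W$. By Taylor's formula, the target is invariant under translation by $W$. Then $B_1\cdots B_L$, as a polynomial in arbitrary matrices, is invariant under translation by $z(\Delta_1,\dots,\Delta_L)$ for each tuple in the image of $W$. Set $B_l=0$ and all other factors equal to $I$. The coefficient of $z$ gives $\Delta_l=0$. Thus the image of $W$ is zero, and $k\ge Ln^2=\delta(N-1)^2$. $\square$

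## 6 Matching Procedures via Recursive Triangularization

Group the factors $K_t$, $t\ge1$, of the target in (1) into as few consecutive products of length at most $w$ as possible, and keep $K_0$ separate. This leaves $m$ factors. One end factor is a vector for $a_M$ and for $f_1$, and both are vectors for $\theta$. All remaining factors are square matrices.

### 6.1 The First Round

In the first round we fit all probabilities $\Pr(S_t=s,T_t=\tau)$ by square loss. This gives $K_0$, the propensities and the denominator in (1). For $f_1$ and $\theta$ we also need the last factor $f_i=K_i\cdots K_M$, where $i>M-w$. We obtain it in the same round by adding the following loss, with its own parameters. It is built from the usual doubly robust pseudo-outcomes [1, 14, 16].

**Lemma 5.** *For $i\le t\le M$, let $g_t$ and $b_t$ be functions of $S_t$ with values in $[0,1]$ and $[1,1/\lambda]$, respectively. Put $Y_{M+1}:=Y$, $Y_t:=g_t+T_tb_t(Y_{t+1}-g_t)$ and $c_t:=(3/\lambda)^t$. The expectation of*

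$$\sum_{t=i}^Mc_t\big\{T_t(g_t^2-2g_tY_{t+1})+T_tb_t^2-2b_t\big\}$$

*is uniquely minimized at $g_t=f_t$, $b_t=1/\pi_t$.*

*Proof.* Put $\mathcal E_t:=\mathbb E[T_t\{(g_t-f_t)^2+(b_t-1/\pi_t)^2\}]$ and $e_t:=\mathbb E[Y_t\mid S_t]-f_t$, with $e_{M+1}:=0$. By the Markov property,

$$e_t=-\pi_t(b_t-1/\pi_t)(g_t-f_t)+b_t\,\mathbb E[T_te_{t+1}\mid S_t].$$

Hence $\mathbb E|e_t|\le\mathcal E_t/2+\lambda^{-1}\mathbb E|e_{t+1}|$. The expected loss, minus its value at $(f_t,1/\pi_t)_t$, equals

$$\sum_tc_t\mathcal E_t-2\sum_tc_t\mathbb E[T_tg_te_{t+1}]\ \ge\ \sum_tc_t\mathcal E_t-\sum_{t<t'}c_t\lambda^{t+1-t'}\mathcal E_{t'}\ \ge\ \Big(1-\frac\lambda2\Big)\sum_tc_t\mathcal E_t .$$

By positivity, the right side vanishes only at the stated minimizer. $\square$

The first round has span $w$ and at most $4MN$ parameters. After it, each square factor is the mean of a known statistic of span $w$:

$$(K_i\cdots K_j)(s,s')=\mathbb E\Big[\frac{1\{S_i=s,\,S_{j+1}=s'\}}{\Pr(S_i=s)}\prod_{t=i}^j\frac{T_t}{\pi_t(S_t)}\Big].\tag{5}$$

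A later round can therefore *read* any list of linear functionals of the square factors, with coefficients determined by earlier rounds. It does so by minimizing a sum of square losses, with one parameter for each number read. Multiplying a known vector by one factor takes one round and $N$ reads. Reading a whole factor takes $N^2$ reads and can be done alongside any other work.

### 6.2 Skipping Rounds at Half Price

The next procedure carries a nested sequence of subspaces through the matrices, as in the QR method for Lyapunov exponents [2]. In the resulting bases the matrices are block triangular. The saving comes from never learning the blocks below the diagonal. Only their action on one vector is read.

**Lemma 6 (Recursive Triangularization).** *Let $x$ be a known row vector and let $B_1,\dots,B_\Lambda$ be readable $N\times N$ matrices. For integers $h,b\ge1$, put $g:=\lceil\Lambda/h\rceil$. Then $xB_1\cdots B_\Lambda$ can be obtained in $h+(g+1)(b-1)$ rounds, with at most*

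$$\Lambda\Big\{\Big(1+\frac1b\Big)\frac{N^2}2+\frac{3N}2\Big\}$$

*reads.*

*Proof.* Split the matrices into $g$ consecutive segments of length at most $h$. Split the coordinates into $b$ groups, possibly empty, of sizes $n_j\le\lceil N/b\rceil$. We describe one segment and index its matrices from $1$.

**Preparation.** We construct orthogonal matrices $Q_l$, starting from $Q_0=I$. Write $Q_l^j$ for the $j$-th group of rows of $Q_l$, and $V_l^j$ for the span of its first $j$ groups of rows, with $V_l^0=\{0\}$.

Step $(l,j)$ takes place in round $l+j-1$. By then $Q_{l-1}^j$ and $V_l^{j-1}$ are known. We read the projections of the rows of $Q_{l-1}^jB_l$ onto the orthogonal complement of $V_l^{j-1}$. We then take for $Q_l^j$ a set of $n_j$ orthonormal rows in that complement whose span contains these projections. Gram–Schmidt, completed with standard basis vectors when needed, makes all choices of bases semialgebraic.

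The matrix $\tilde B_l:=Q_{l-1}B_lQ_l^\top$ is then block lower triangular, and its diagonal blocks are known. The number of reads per matrix is

$$\sum_jn_j\sum_{i\ge j}n_i=\frac12\Big(N^2+\sum_jn_j^2\Big)\le\Big(1+\frac1b\Big)\frac{N^2}2+\frac N2 .$$

All segments are prepared in parallel, in $h+b-1$ rounds.

**Traversal.** Suppose that the vector $y_0$ entering the segment is known, and put $y_l:=y_0B_1\cdots B_lQ_l^\top$. Its groups of coordinates satisfy

$$y_l^j=y_{l-1}^j\tilde B_l^{jj}+\sum_{i>j}y_{l-1}^i\tilde B_l^{ij}.\tag{6}$$

For $j=b$ the sum is empty, so $y_l^b$ is known for all $l$ without any reads. Suppose that the groups above $j$ are known for all $l$. Then the sum in (6) consists of $n_j$ known linear functionals of $B_l$. We read them for all $l$ in a single round, and (6) then gives group $j$ for all $l$.

A segment is thus traversed in $b-1$ rounds, with at most $N$ reads per matrix. Traversing the $g$ segments in order proves the lemma. $\square$

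*Proof of Theorem 1(i) and (iii).* All the fitted parameters below are semialgebraic in $P$, so Assumption 2 holds. After the first round, $R:=D-1$ rounds remain.

If $\delta=0$, multiply by one square factor per round from each available end. This uses at most $MN$ further parameters and proves (i).

Now let $\delta\ge1$ and $R\ge1$. For $\theta$, absorb the last $R$ square factors into the right end vector, one per round, alongside the work below. For $f_1$, transpose the product. In every case it remains to multiply a known row vector by $\delta+R$ matrices in $R$ rounds. Reading the last $\delta$ of them in full, while passing through the others one per round, gives the bound in (iii) with $\varepsilon$ replaced by $1$.

Put $\beta:=\min\{R,\lceil\delta^{2/3}\rceil\}$, so that $\beta\le\delta$. If $\beta=1$, then $\varepsilon=1$ and we are done. Otherwise apply Lemma 6 to the first $\Lambda:=\delta+\beta$ matrices, with

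$$h:=\lfloor\beta/2\rfloor,\qquad b:=1+\Big\lfloor\frac{\beta}{2(g+1)}\Big\rfloor .$$

This takes at most $\beta$ rounds, and the other $R-\beta$ matrices take one round each. Since $h\ge\beta/3$ and $\Lambda\le2\delta$, we have $g+1\le8\delta/\beta$, and hence $1/b\le16\delta/\beta^2$. Therefore

$$\frac\Lambda\delta\Big(1+\frac1b\Big)\le1+\frac\beta\delta+\frac{32\delta}{\beta^2}\le1+34\Big(\delta^{-1/3}+\frac\delta{R^2}\Big).$$

The terms that are linear in $N$ total at most $4MN+3MN/2$, which proves (iii). $\square$

## 7 Extension: Nested Functionals without the Markov Property

Sections 7 and 11 of [4] define nested functionals without restricting the law of $Z$. The formulas (1) still hold in that setting. Longer spans then no longer reduce the number of rounds.

**Corollary 7.** *Drop the conditional independence from Assumption 1, and allow the losses to be arbitrary functions of the whole trajectory. Then Theorem 1 holds with $m$ and $\delta$ computed at $w=1$.*

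*Proof.* For $w=1$, neither Lemma 5 nor (5) uses the Markov property, so the upper bounds are unchanged.

For the lower bounds, take the tables $J_t$ of Section 5.2. Let $\bar P$ be the uniform law on trajectories, let $\bar J_t$ be the law of $O_t$ under $\bar P$, and put $\xi_t:=J_t(O_t)/\bar J_t(O_t)-1$. Define

$$P_p:=\Big(1+\sum_{t=1}^M\xi_t\Big)\bar P .$$

Under $\bar P$ the coordinates of $Z$ are independent, $\mathbb E[\xi_t\mid S_{t+1}]=0$ for $t<M$, and $\mathbb E[\xi_t\mid S_t]=0$ for $t>1$. Hence $\mathbb E[\xi_{t'}\mid O_t]=0$ for $t'\ne t$, and $O_t$ has law $J_t$ under $P_p$. For small $\alpha$ and $p$ near the base point, $P_p$ is positive and belongs to the model.

The whole law is now affine in $p$, and so is every expected loss. The proof in Section 5.2 applies with $w=1$. $\square$
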